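\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title[Divergence of MDS on real projective spaces]{On the divergence of multidimensional scaling on real projective spaces: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ma and Stepanov showed that for odd $n>1$ the operator defining multidimensional scaling (MDS) on $\RP^n$ is not trace class, and that the series meant to recover distances from its spectral data has a divergent positive part on a set of positive measure. We give a short proof, which applies to every $n\geq 3$ and every pair of distinct points. Convexity of the squared distance along geodesics and two integrations by parts give the sign of each eigenvalue, together with asymptotically sharp upper and lower bounds. The proof needs neither orthogonal polynomials nor induction on the dimension.
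\end{abstract}

\maketitle

\section{Introduction}

Many data sets consist only of a table of distances between points sampled from an unknown metric measure space $(X,d,\mu)$. One would like to know how much of the space can be read off such tables as the sample grows.

The classical tool for this purpose is \emph{multidimensional scaling} (MDS). It diagonalizes the centered matrix of squared distances and uses the eigenvectors as coordinates. For Euclidean data this restores the distances exactly, but for geodesic distances it need not. Adams, Blumstein and Kassab~\cite{ABK} computed the limit for the circle, and the resulting curve in Hilbert space carries a multiple of the distance $d^{1/2}$ in place of $d$. The same happens for spheres of every dimension~\cite{KST,LM}. This note concerns real projective spaces, where, as Ma and Stepanov~\cite{MS} discovered, the limit may leave the Hilbert space altogether.

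\subsection{The limit of MDS embeddings}

Let $X$ be compact and let $\mu$ be a Borel probability measure. Write $P$ for the orthogonal projection of $L^2(X,\mu)$ onto the functions of mean zero, and put
\begin{equation}\label{eq:T}
K(x,y):=-\tfrac12 d^2(x,y),\qquad
(\cK u)(x):=\int_X K(x,y)u(y)\,d\mu(y),\qquad
T:=P\cK P.
\end{equation}
The operator $T$ is compact and self-adjoint, so there is an orthonormal basis $\{\phi_i\}$ with $T\phi_i=\lambda_i\phi_i$. Each such basis defines an \emph{infinite MDS map}
\begin{equation}\label{eq:M}
\cM(x):=\bigl(\sqrt{\lambda_i}\,\phi_i(x)\bigr)_{i\colon\lambda_i>0}.
\end{equation}
Kroshnin, Stepanov and Trevisan~\cite[section~5]{KST} identified these maps as the limits of MDS on finite samples (see also~\cite{LM}). They also proved~\cite[theorem~4.2, remark~4.3]{KST} that if $X$ is a Riemannian manifold with its volume measure and $T$ is trace class, i.e.\ $\sum_i|\lambda_i|<\infty$, then
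\begin{equation}\label{eq:rec}
\sum_i\lambda_i\bigl(\phi_i(x)-\phi_i(y)\bigr)^2=d^2(x,y)
\quad\text{for $\mu\otimes\mu$-a.e.\ $(x,y)$.}
\end{equation}
No enumeration of the basis is prescribed in this \emph{distance reconstruction formula}: the sum converges unconditionally.

\subsection{Questions and results}

Lim and M\'emoli~\cite[section~3.3]{LM} used Paley graphs to build a space for which $T$ is not trace class. Ma and Stepanov then found such examples among manifolds. Their main result~\cite[theorem~4.7]{MS} makes three assertions about $\RP^n$ with odd $n>1$. The operator $T$ is not trace class. For each $x$, one has $\|\cM(x)-\cM(y)\|_2=+\infty$ for all $y$ in a set of positive measure. Consequently the positive part of the series in~\eqref{eq:rec} diverges on a set of positive measure, and in this sense the formula fails.

Their proof writes the eigenvalues as integrals of Legendre polynomials and derives from Rodrigues' formula a recurrence linking the dimensions $n$ and $n+2$. Two inductions, both starting from the circle, give the signs and the sizes of the eigenvalues. The addition theorem and the three-term recurrence then settle the pairs $x\perp y$, and the triangle inequality gives a set of positive measure. For even $n$, a separate argument with Mercer's theorem and Chebyshev expansions shows that each sign occurs infinitely often~\cite[lemma~4.4, theorem~4.5]{MS}. This suggests two questions.
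\begin{itemize}
\item[(Q1)] Can the signs and sizes of the eigenvalues be seen directly, in a fixed dimension?
\item[(Q2)] For which $n$, and for which pairs of points, does the divergence occur?
\end{itemize}

We answer (Q1) by applying $T$ to the single harmonic $\operatorname{Re}(y_1+iy_2)^{2k}$. This exhibits the eigenvalue $\lambda^n_{2k}$ of degree $2k$ as an average of Fourier coefficients of convex functions of one variable, and leads to
\[
m_{k+1}\leq(-1)^{k+1}4k^2\lambda^n_{2k}\leq m_k,
\]
where $m_k$ is the mean of $(y_1^2+y_2^2)^k$ over the sphere $\Sph^n$. This one estimate (Proposition~\ref{prop:eig}) replaces the recurrence, both inductions and the separate treatment of even dimensions. The answer to (Q2) follows from it by the triangle inequality: $T$ fails to be trace class exactly when $n\geq3$, and then the divergence occurs at all pairs $x\neq y$. This is Theorem~\ref{th:main}, which contains the theorem of Ma and Stepanov. Its proof consists of Lemma~\ref{lem:convex}, Proposition~\ref{prop:eig} and Lemma~\ref{lem:spread}, and quotes only the two textbook facts of Section~\ref{sec:harm}. Remark~\ref{rem:order} shows that the failure of~\eqref{eq:rec} cannot be strengthened to divergence in every order of summation.

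Several ingredients are borrowed. The plan of weighing eigenvalues against multiplicities comes from~\cite{MS}, as does the idea of combining invariance with the triangle inequality, which we iterate. Testing an invariant operator on $(y_1+iy_2)^j$ is a classical device. So is reading the sign of a cosine coefficient from convexity, which underlies P\'olya's criterion~\cite{Polya}.

Parts of the conclusion can also be deduced from general theorems, which we do not use. The infinitude of eigenvalues of each sign follows from the case of the circle and the monotonicity of the signature under isometric embeddings, due to Kroshnin, Ma and Stepanov~\cite[theorem~4.2, proposition~4.5]{KMS}. If $T$ were trace class, then $K$ would be a difference of two continuous isotropic positive definite kernels on $\Sph^n$. For $n\geq3$ its corner at the angle $\pi/2$ would then contradict Ziegel's differentiability theorem~\cite[theorem~1.2]{Ziegel}. Neither argument gives the sign or the size of an individual eigenvalue. For related work on the signs of the coefficients of other powers of the projective distance, see~\cite{BG,BMN}.

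\section{Notation and preliminaries}

We represent points of $\RP^n$, $n\geq1$, by unit vectors of $\R^{n+1}$, so that
\[
d(x,y)=\arccos|x\cdot y|\in[0,\pi/2].
\]
Functions on $\RP^n$ are identified with even functions on $\Sph^n$, and $\mu$ is the rotation invariant probability measure on either space. All functions are real, and eigenfunctions are taken continuous. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2\in[0,+\infty]$ for the $\ell^2$ norm of a sequence. The relation $s_k=\Theta(t_k)$ means that $s_k/t_k$ stays between two positive constants depending only on $n$.

For $y\in\Sph^n$ write
\[
y_1+iy_2=re^{i\alpha},\qquad 0\leq r\leq1.
\]
By rotation invariance, the angle $\alpha$ is uniformly distributed and independent of $r$ under $\mu$. Integrating $(z_1^2+z_2^2)^ke^{-|z|^2}$ over $\R^{n+1}$, once as a product and once in polar coordinates, gives
\begin{equation}\label{eq:mk}
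m_k:=\int_{\Sph^n}r^{2k}\,d\mu
=\frac{k!\;\Gamma\bigl(\frac{n+1}2\bigr)}{\Gamma\bigl(k+\frac{n+1}2\bigr)}
=\Gamma\bigl(\tfrac{n+1}2\bigr)\,k^{-(n-1)/2}\bigl(1+O(1/k)\bigr).
\end{equation}

\subsection{Review of spherical harmonics}\label{sec:harm}

Let $\cH_j$ consist of the restrictions to $\Sph^n$ of the harmonic polynomials homogeneous of degree $j$. This space is invariant under $O(n+1)$. We need the following facts, see~\cite[chapter~3]{Groemer}.
\begin{itemize}
\item[(H1)] $L^2(\Sph^n,\mu)$ is the orthogonal sum of the $\cH_j$, $j\geq0$. Hence $L^2(\RP^n,\mu)$ is the orthogonal sum of the $\cH_{2k}$, $k\geq0$. For $k\geq1$,
\[
N_k:=\dim\cH_{2k}=\binom{2k+n}{n}-\binom{2k+n-2}{n}=\Theta(k^{n-1}).
\]
\item[(H2)] If $F$ is continuous on $[-1,1]$, then the integral operator with kernel $F(x\cdot y)$ acts on each $\cH_j$ as a scalar.
\end{itemize}
Fact (H2) is the qualitative part of the Funk--Hecke theorem. Its formula for the scalar will not be needed.

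\section{The MDS operator for real projective spaces}

On $\RP^n$ the operator $T$ vanishes on the constants $\cH_0$. By (H1) and (H2), for $k\geq1$ both $\cK$ and $T$ act on $\cH_{2k}$ as the same scalar, which we denote by $\lambda^n_{2k}$. To estimate it we use an explicit form of the familiar convexity of the squared distance along geodesics in a hemisphere.

\begin{lemma}\label{lem:convex}
For $0\leq r\leq1$, the function $f_r(\alpha):=\frac12\arccos^2(r\cos\alpha)$ is smooth on $[0,\pi/2]$ and satisfies
\[
f_r'(0)=0,\qquad r^2\leq f_r''\leq1.
\]
\end{lemma}

\begin{proof}
Since $f_1(\alpha)=\alpha^2/2$, we may assume $r<1$. Then $\theta(\alpha):=\arccos(r\cos\alpha)$ is smooth and even on $\R$, so $f_r'(0)=0$. It maps $[0,\pi/2]$ into $(0,\pi/2]$. Differentiating $\cos\theta=r\cos\alpha$ twice gives
\[
\theta'\sin\theta=r\sin\alpha,\qquad
\theta''\sin\theta=(1-\theta'^2)\cos\theta.
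\]
The first identity implies $(1-\theta'^2)\sin^2\theta=1-r^2$. Therefore
\[
f_r''=\theta'^2+\theta\theta''
=1-(1-r^2)\,\frac{1-\theta\cot\theta}{\sin^2\theta}.
\]
The last fraction lies in $[0,1]$, because $\cos^2\theta\leq\cos\theta\leq\theta\cot\theta\leq1$ on $(0,\pi/2]$.
\end{proof}

\begin{proposition}\label{prop:eig}
For all $n\geq1$ and $k\geq1$,
\begin{equation}\label{eq:eig}
m_{k+1}\leq(-1)^{k+1}4k^2\lambda^n_{2k}\leq m_k.
\end{equation}
\end{proposition}

\begin{proof}
The function $h(y):=\operatorname{Re}(y_1+iy_2)^{2k}=r^{2k}\cos2k\alpha$ belongs to $\cH_{2k}$ and equals $1$ at $e_1=(1,0,\dots,0)$. Thus $\lambda^n_{2k}=(\cK h)(e_1)$. Both $h(y)$ and $K(e_1,y)=-\frac12\arccos^2(r|\cos\alpha|)$ are even and $\pi$-periodic in $\alpha$. Averaging over $\alpha$ first, we get
\begin{equation}\label{eq:avg}
\lambda^n_{2k}=-\int_{\Sph^n}r^{2k}c(r)\,d\mu,\qquad
c(r):=\frac2\pi\int_0^{\pi/2}f_r(\alpha)\cos2k\alpha\,d\alpha.
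\end{equation}
The function $w(\alpha):=1-(-1)^k\cos2k\alpha$ is nonnegative and has mean $1$ on $[0,\pi/2]$. Since $w'(0)=w'(\pi/2)=w(\pi/2)=0$ and $f_r'(0)=0$, two integrations by parts produce no boundary terms:
\[
(-1)^k4k^2c(r)=\frac2\pi\int_0^{\pi/2}f_r\,w''\,d\alpha
=\frac2\pi\int_0^{\pi/2}f_r''\,w\,d\alpha.
\]
By Lemma~\ref{lem:convex} the right-hand side lies in $[r^2,1]$. Substituting this into~\eqref{eq:avg} gives~\eqref{eq:eig}.
\end{proof}

In particular $0<|\lambda^n_{2k+2}|<m_{k+1}/(4k^2)\leq|\lambda^n_{2k}|$. So the eigenspaces of $T$ are exactly the spaces $\cH_{2k}$, and every orthonormal eigenbasis is a union of orthonormal bases of these spaces.

\section{MDS for projective spaces and their products}

\subsection{Signature of $T$}

We first recover the results of~\cite{MS} on the signature. They are not needed for the main theorem.

\begin{corollary}\label{cor:sign}
Let $X$ be a Riemannian product of one or more spheres and real projective spaces, with normalized volume measure. Then $T$ has infinitely many eigenvalues of each sign.
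\end{corollary}

\begin{proof}
For $\RP^n$ the signs alternate by~\eqref{eq:eig}.

For $\Sph^n$ the result is known~\cite{KST,LM}, and we recall the usual power series argument. The kernel is $F(x\cdot y)$, where
\[
F(t)=-\tfrac{\pi^2}8+\tfrac\pi2\arcsin t-\tfrac12\arcsin^2t=\sum_{p\geq0}c_pt^p,
\]
with $(-1)^{p+1}c_p>0$ and $\sum_p|c_p|<\infty$. Testing on $r^j\cos j\alpha$ as above, we find that the eigenvalue on $\cH_j$, $j\geq1$, is $\sum_pc_p\int r^{p+j}\cos^p\alpha\cos j\alpha\,d\mu$. The integral is positive if $p-j$ is even and nonnegative, and is zero otherwise. So this eigenvalue has sign $(-1)^{j+1}$.

On a product, $d^2$ is the sum of the squared distances in the factors. Take an eigenfunction $\phi$ of mean zero on one factor and regard it as a function on the product. The other factors contribute nothing to $\cK\phi$, since each of their terms contains $\int\phi=0$. Hence $\phi$ remains an eigenfunction of $T$ with the same eigenvalue.
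\end{proof}

\subsection{Spectral asymptotics of $T$ and divergence of the MDS map}

We return to $\RP^n$. From~\eqref{eq:eig}, \eqref{eq:mk} and (H1) we obtain, in every dimension,
\begin{equation}\label{eq:ak}
\lambda^n_{2k}\sim\frac{(-1)^{k+1}}4\,\Gamma\bigl(\tfrac{n+1}2\bigr)\,k^{-(n+3)/2},
\qquad
a_k:=N_k|\lambda^n_{2k}|=\Theta\bigl(k^{(n-5)/2}\bigr).
\end{equation}
For $k\geq1$, let $\Phi_k\colon\RP^n\to\R^{N_k}$ be a map whose components form an orthonormal basis of $\cH_{2k}$. The next lemma says that $\Phi_k$ separates two given points by a fixed fraction of its size, whatever the degree.

\begin{lemma}\label{lem:spread}
Let $n\geq2$ and $k\geq1$. For all $x,y\in\RP^n$,
\[
|\Phi_k(x)|^2=N_k,\qquad
|\Phi_k(x)-\Phi_k(y)|^2\geq\frac{d^2(x,y)}{2\pi^2}\,N_k.
\]
\end{lemma}

\begin{proof}
For $g\in O(n+1)$ the components of $\Phi_k\circ g$ form another orthonormal basis of $\cH_{2k}$, so $\Phi_k\circ g=Q\Phi_k$ for an orthogonal matrix $Q$. Hence $|\Phi_k|^2$ is constant, and equal to its mean $N_k$. For the same reason $\rho(u,v):=|\Phi_k(u)-\Phi_k(v)|$ depends only on the angle between $u,v\in\Sph^n$.

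Let $\delta:=d(x,y)\in(0,\pi/2]$, and choose the unit vectors $x,y$ at angle $\delta$. The set of points at angle $\delta$ from $x$ is connected, since $n\geq2$, and contains two points at angle $2\delta$. It therefore contains pairs at every angle in $[0,2\delta]$. By the triangle inequality through $x$, we have $\rho\leq2\rho(x,y)$ at all these angles. Any $u,v\in\Sph^n$ are joined by $\lceil\pi/(2\delta)\rceil\leq\pi/\delta$ arcs of length at most $2\delta$, so $\rho(u,v)\leq(2\pi/\delta)\rho(x,y)$. As $\Phi_k$ has mean zero,
\[
2N_k=\iint\rho^2(u,v)\,d\mu(u)\,d\mu(v)\leq\frac{4\pi^2}{\delta^2}\,\rho^2(x,y).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
The operator $T$ on $\RP^n$ is trace class if and only if $n\leq2$. For $n\geq3$ and any orthonormal eigenbasis of $T$, the following hold.
\begin{itemize}
\item[(i)] $\|\cM(x)\|_2=+\infty$ for all $x$, and $\|\cM(x)-\cM(y)\|_2=+\infty$ for all $x\neq y$.
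\item[(ii)] Formula~\eqref{eq:rec} fails at every pair $x\neq y$: the positive terms of the series add up to $+\infty$ and the negative terms to $-\infty$.
\item[(iii)] The basis can be enumerated so that the series diverges to $+\infty$ at all pairs $x\neq y$ simultaneously. If $n\geq5$, the series also diverges at all these pairs when the nonzero eigenvalues are listed by decreasing modulus.
\end{itemize}
\end{theorem}

\begin{proof}
We have $\sum_i|\lambda_i|=\sum_ka_k$. By~\eqref{eq:ak} this is finite for $n\leq2$, while for $n\geq3$
\begin{equation}\label{eq:div}
\sum_{k\text{ odd}}a_k=\sum_{k\text{ even}}a_k=+\infty.
\end{equation}
Let $n\geq3$ and $x\neq y$, and form the maps $\Phi_k$ from the given basis. By~\eqref{eq:eig}, the eigenvalue on $\cH_{2k}$ is positive for odd $k$ and negative for even $k$. The terms of~\eqref{eq:rec} coming from this space add up to $(-1)^{k+1}b_k$, where $b_k:=|\lambda^n_{2k}|\,|\Phi_k(x)-\Phi_k(y)|^2$. Lemma~\ref{lem:spread} gives
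\begin{equation}\label{eq:bk}
\varepsilon a_k\leq b_k\leq4a_k,\qquad \varepsilon:=\frac{d^2(x,y)}{2\pi^2}>0.
\end{equation}
Since $\|\cM(x)\|_2^2=\sum_{k\text{ odd}}a_k$ and $\|\cM(x)-\cM(y)\|_2^2=\sum_{k\text{ odd}}b_k$, assertions (i) and (ii) follow from~\eqref{eq:div} and~\eqref{eq:bk}.

For (iii), put $B_j:=a_2+a_4+\dots+a_{2j}$. List the basis one eigenspace at a time, keeping the natural order among the odd $k$ and among the even $k$. By~\eqref{eq:div} we can postpone $k=2j$ until the $a_k$ with odd $k$ already listed add up to at least $j(1+B_j)$. This enumeration does not depend on $x,y$. From the start of the eigenspace $k=2j$ to the start of the eigenspace $k=2j+2$, all partial sums are at least $\varepsilon j(1+B_j)-4B_j$, which tends to $+\infty$ with $j$.

Finally, in the order of decreasing modulus the terms of each eigenspace are consecutive. For $n\geq5$ their sums $\pm b_k$ do not tend to zero, by~\eqref{eq:ak} and~\eqref{eq:bk}, so the series diverges.
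\end{proof}

\begin{remark}\label{rem:order}
Here and in~\cite{MS}, the failure of~\eqref{eq:rec} has to be understood as a failure of unconditional convergence. Indeed, on $\RP^3$ the series ordered by decreasing modulus of the eigenvalues converges conditionally to $d^2(x,y)$ for all $x\neq y$.

To see this, we use two further standard facts from~\cite[chapter~3]{Groemer}. The first is that the expansion of a continuous function in spherical harmonics is Abel summable to that function at every point. The component of $K(x,\cdot)$ in $\cH_{2k}$ is $\lambda^n_{2k}\Phi_k(x)\cdot\Phi_k(\cdot)$ for $k\geq1$, and $d^2(x,y)=2K(x,x)-2K(x,y)$. Hence
\[
d^2(x,y)=\lim_{s\uparrow1}\sum_{k\geq1}(-1)^{k+1}b_ks^{2k}.
\]
The second is the addition formula on $\Sph^3$, where $N_k=(2k+1)^2$:
\[
\Phi_k(x)\cdot\Phi_k(y)=(2k+1)\frac{\sin(2k+1)\delta}{\sin\delta},\qquad\delta=d(x,y).
\]
For $n=3$ we have $m_k=1/(k+1)$, so this formula and~\eqref{eq:eig} give $b_k=2/k+O(k^{-2})$ for fixed $x\neq y$. Thus $\sum_k(-1)^{k+1}b_k$ converges, and by Abel's theorem its sum is $d^2(x,y)$. The ungrouped series has the same sum, because $b_k\to0$ and the terms within one eigenspace have the same sign.
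\end{remark}

\begin{thebibliography}{10}

\bibitem{ABK}
H.~Adams, M.~Blumstein, and L.~Kassab.
\newblock Multidimensional scaling on metric measure spaces.
\newblock {\em Rocky Mountain Journal of Mathematics}, 50(2):397--413, 2020.

\bibitem{BG}
D.~Bilyk and P.~J. Grabner.
\newblock Positive definite singular kernels on two-point homogeneous spaces.
\newblock arXiv:2410.22104, 2024.

\bibitem{BMN}
D.~Bilyk, R.~W. Matzke, and J.~Nathe.
\newblock Geodesic distance Riesz energy on projective spaces.
\newblock arXiv:2409.16508, 2024.

\bibitem{Groemer}
H.~Groemer.
\newblock {\em Geometric applications of Fourier series and spherical harmonics}.
\newblock Cambridge University Press, 1996.

\bibitem{KMS}
A.~Kroshnin, T.~Ma, and E.~Stepanov.
\newblock On the signature of squared distance matrices of metric measure spaces.
\newblock arXiv:2508.07340, 2025.

\bibitem{KST}
A.~Kroshnin, E.~Stepanov, and D.~Trevisan.
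\newblock Infinite multidimensional scaling for metric measure spaces.
\newblock {\em ESAIM: Control, Optimisation and Calculus of Variations}, 28:58, 2022.

\bibitem{LM}
S.~Lim and F.~M\'emoli.
\newblock Classical multidimensional scaling on metric measure spaces.
\newblock arXiv:2201.09385, 2022.

\bibitem{MS}
T.~Ma and E.~Stepanov.
\newblock On eigenvalues and eigenfunctions of the operators defining multidimensional scaling on some symmetric spaces.
\newblock {\em Information and Inference}, 14:iaae038, 2025.
\newblock Statements and proofs are cited from the version arXiv:2401.11571 of January 2024.

\bibitem{Polya}
G.~P\'olya.
\newblock Remarks on characteristic functions.
\newblock In {\em Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability}, pages 115--123. University of California Press, 1949.

\bibitem{Ziegel}
J.~Ziegel.
\newblock Convolution roots and differentiability of isotropic positive definite functions on spheres.
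\newblock {\em Proceedings of the American Mathematical Society}, 142:2063--2077, 2014.
\newblock arXiv:1201.5833.

\end{thebibliography}

\end{document}
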